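# Global shape optimization for Stokes flow in a planar channel: a quasi-polynomial algorithm and a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the work needed to compute a *global* minimizer of a shape optimization problem in a planar channel, one wall of which is the graph of the control. The walls obey a fixed but arbitrary Lipschitz bound and stay away from the opposite side. The viscosity is constant, there is no body force, and the inflow is polynomial. The cost is a locally Lipschitz integral functional of quadratic growth, required to be convex only in the slope of the wall. For Stokes flow, a wall whose cost is within $\delta$ of the global minimum can be computed in $\exp(C\log^3(1/\delta))$ operations. For steady Navier–Stokes flows of bounded energy, at any fixed Reynolds number, the same holds if the state equation is allowed a residual of size $\delta$. Conversely, under the Exponential Time Hypothesis, no deterministic algorithm for this class of costs is polynomial in $1/\delta$, already for Stokes flow.

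## Introduction

Shape optimization in fluid dynamics deals with problems of the form
$$\min_{\Omega\in\mathcal O} J(\Omega,\mathbf u,p),\qquad\text{where }(\mathbf u,p)\text{ solves the flow equations in }\Omega .$$
The flow depends nonlinearly on the domain, so such problems are in general nonconvex, even when the equations are linear and $J$ is quadratic in the state.

The available numerical analysis does not say how to find the best shape. Eppler, Harbrecht and Schneider [10] and Kiniger and Vexler [18] obtained convergence rates near nondegenerate local minimizers of elliptic problems. Fumagalli, Parolini and Verani [11] derived rates of this kind for Stokes flow over a graph wall, after a transformation to a reference square. In their experiments with a small perimeter penalty, the gradient method stopped at oscillating, suboptimal walls. Descent methods are known to converge to stationary shapes under suitable assumptions [8]. Global discrete minimizers are known to converge in several settings [3, 7], but those results do not provide a way to compute them. Exhaustive search is exponentially expensive, since a $\delta$-net of the Lipschitz walls in the maximum norm has at least $\exp(c/\delta)$ elements.

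In this paper we bound the complexity of the global problem from both sides, for the channel of [11]. We assume constant viscosity, no body force and a polynomial inflow. The walls have a fixed Lipschitz bound, and the costs satisfy Assumption 1.1.

1. For Stokes flow, a wall within $\delta$ of the global minimum value can be computed in $\exp(C\log^3(1/\delta))$ operations (Corollary 3.4). No regularization, smallness of the wall, second order condition or initial guess is needed. The perimeter and curvature penalties of [11] may be included.
2. For Navier–Stokes flows of bounded energy, the same work gives a lower bound for the global minimum, and a wall that attains this bound up to $2\delta$ with a state residual at most $\delta$ (Theorem 3.2). As $\delta\to0$, these walls accumulate only at exact global minimizers (Corollary 3.3).
3. Under the Exponential Time Hypothesis, $\exp\big(o\big((\log\frac1\delta/\log\log\frac1\delta)^2\big)\big)$ operations do not suffice. This holds for Stokes flow with a quadratic tracking term and a nonconvex price on the position of the wall (Theorem 4.1).

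We know of no earlier quasi-polynomial bound for the global solution of a general class of problems with a moving wall. The result concerns complexity: its constants are large, and we do not propose the algorithm as a practical solver.

The upper bound rests on the fact that the flow is analytic at the scale of the distance to the boundary, uniformly over all admissible walls. Hence $O(\log^3(1/\delta))$ bits describe the flow on a cross-section, however rough the wall is. Among partial designs that agree on these bits and on three running totals, only the cheapest has to be kept.

Several ingredients are known. High order elements on meshes refined towards the whole boundary are due to Khoromskij and Melenk [17], who used their small fronts to solve linear systems on a fixed domain [16]. The sweep is that of the frontal method [15]. Minimization by elimination is nonserial dynamic programming [4]. Bienstock and Muñoz [5] combined small width with rounding in polynomial optimization, and Arora [1] used short descriptions of interfaces in geometric optimization. Our residual is a first order least-squares functional [6]. What we add is a discretization of wall and flow together that has small fronts and is accurate uniformly in the wall, and the lower bound.

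Section 1 states the problem and rewrites the state equation as a first order system. Section 2 contains the discretization and its a priori estimate. Section 3 gives the algorithm, and Section 4 the lower bound. The regularity results are proved in Appendix A, and the estimates for the linearized flow in Appendix B.

## 1. The optimal control problem

Let $I=(0,1)$, fix $L\ge1$ and $\varepsilon\in(0,1)$, and set
$$Q^{ad}=\{q\in W^{1,\infty}(I):\ q(0)=q(1)=0,\ \ q\le1-\varepsilon,\ \ |q'|\le L\}.$$
A control $q$ defines the channel $\Omega_q=\{x\in I,\ q(x)<y<1\}$, which is contained in $\widehat\Omega=I\times(-L,1)$. Its boundary consists of the wall $\Gamma_q$, the outlet $\Gamma_1$ ($x=1$), the symmetry line $\Gamma_2$ ($y=1$) and the inlet $\Gamma_3$ ($x=0$). The state problem is
$$\begin{cases}-\Delta\mathbf u+\rho(\mathbf u\cdot\nabla)\mathbf u+\nabla p=0,\quad\operatorname{div}\mathbf u=0&\text{in }\Omega_q,\\ \mathbf u=0&\text{on }\Gamma_q,\\ \partial_{\mathbf n}\mathbf u-p\mathbf n=0&\text{on }\Gamma_1,\\ \partial_{\mathbf n}u_1=0,\quad u_2=0&\text{on }\Gamma_2,\\ \mathbf u=\mathbf g&\text{on }\Gamma_3.\end{cases}\tag{1.1}$$
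Here $\rho\ge0$ is the Reynolds number, and $\rho=0$ gives Stokes flow. The inflow $\mathbf g(y)$ is a polynomial with $\mathbf g(0)=0$ and $g_2(1)=0$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Let
$$V_q=\{\mathbf w\in[H^1(\Omega_q)]^2:\ \mathbf w=0\text{ on }\Gamma_q\cup\Gamma_3,\ w_2=0\text{ on }\Gamma_2\},$$
and define $V_q^{\mathbf g}$ in the same way with $\mathbf w=\mathbf g$ on $\Gamma_3$. Put
$$\mathcal N_q(\mathbf u,p)(\mathbf w)=(\nabla\mathbf u-p\,\mathbb I,\nabla\mathbf w)+\rho((\mathbf u\cdot\nabla)\mathbf u,\mathbf w).$$
A pair $(\mathbf u,p)\in V_q^{\mathbf g}\times L^2(\Omega_q)$ is an *$\eta$-flow* if $\operatorname{div}\mathbf u=0$ and $|\mathcal N_q(\mathbf u,p)(\mathbf w)|\le\eta\|\nabla\mathbf w\|$ for all $\mathbf w\in V_q$. A *flow* is a $0$-flow, that is, a weak solution of (1.1).

We assume neither existence nor uniqueness of flows. We fix $R>0$ and minimize over
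$$\mathcal A_R=\{(q,\mathbf u,p):\ q\in Q^{ad},\ (\mathbf u,p)\text{ is a flow in }\Omega_q,\ \|\nabla\mathbf u\|\le R\}$$
the functional
$$J(q,\mathbf u,p)=\int_{\Omega_q}F(\mathbf x,\mathbf u,\nabla\mathbf u,p)+\int_IG(x,q,q')\,dx+H\Big(\int_Iq\,dx\Big).\tag{1.2}$$
The first term is denoted by $J_F(q,\mathbf u,p)$, and the sum of the other two by $J_W(q)$.

**Assumption 1.1.** There is a constant $M$ such that $|F(\mathbf x,0)|\le M$ and
$$|F(\mathbf x,Z)-F(\mathbf x',Z')|\le M\big(m|Z-Z'|+m^2|\mathbf x-\mathbf x'|\big),\qquad m=1+|Z|+|Z'|,$$
for $\mathbf x,\mathbf x'$ in the closure of $\widehat\Omega$. The functions $G$, on $\bar I\times[-L,1]\times[-L,L]$, and $H$, on $[-L,1]$, are $M$-Lipschitz and bounded by $M$. Moreover, $G$ is convex in its last argument.

This covers dissipation, tracking of a smooth velocity or pressure, and the perimeter and volume penalties.

**Remark 1.2 (Conventions).** The data $L,\varepsilon,\rho,R,M$ and the coefficients of $\mathbf g$ are fixed rational numbers. The constants $c,C$, and finitely many integers built into the algorithm, depend only on these data. The input consists of a tolerance $\delta\in\{\frac12,\frac13,\dots\}$ and of subroutines that evaluate $F,G,H$ at rational points to a requested accuracy. An *operation* is a bit operation or a call to one of these subroutines.

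### 1.1. Domain transformation and well-posedness

The map
$$T_q(x,y)=(x,\ y+(1-y)q(x))$$
takes $\Omega_0=(0,1)^2$ onto $\Omega_q$, and it is bi-Lipschitz uniformly in $q\in Q^{ad}$. Hence the Poincaré, Sobolev and trace inequalities hold on $\Omega_q$ with uniform constants. The field $\mathbf g(y)$ on $\Omega_0$, composed with $T_q^{-1}$, is a uniformly Lipschitz element of $V_q^{\mathbf g}$.

To compare states on different domains, we extend them by zero to $\widehat\Omega$ and write $Z(\mathbf u,p)=(\mathbf u,\nabla\mathbf u,p)$. If $Z=Z(\mathbf u,p)$ and $\tilde Z=Z(\tilde{\mathbf u},\tilde p)$ are bounded by $C$ in $L^2(\widehat\Omega)$, Assumption 1.1 and the embedding $H^1\subset L^6$ give
$$|J_F(q,\mathbf u,p)-J_F(\tilde q,\tilde{\mathbf u},\tilde p)|\le C\big(\|Z-\tilde Z\|+\|q-\tilde q\|_\infty\big),\tag{1.3}$$
$$\|(\mathbf u\cdot\nabla)\mathbf u-(\tilde{\mathbf u}\cdot\nabla)\tilde{\mathbf u}\|_{L^{3/2}}\le C\|\nabla(\mathbf u-\tilde{\mathbf u})\|.\tag{1.4}$$

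**Lemma 1.3.** *For $q\in Q^{ad}$ and $f\in L^2(\Omega_q)$ there is $\mathbf w\in V_q$ with $\operatorname{div}\mathbf w=f$ and $\|\nabla\mathbf w\|\le C\|f\|$. Consequently, the Stokes operator*
$$V_q\times L^2\to V_q'\times L^2,\qquad(\mathbf w,\pi)\mapsto\big((\nabla\mathbf w-\pi\mathbb I,\nabla\,\cdot\,),\ \operatorname{div}\mathbf w\big)$$
*has an inverse that is bounded uniformly in $q$.*

*Proof.* A vertical slice of $\Omega_q$ of width at most $\varepsilon/(2L)$ is star-shaped with respect to each of its points above $y=1-\varepsilon/2$. Thus $\Omega_q$ is a union of a fixed number of slices, each star-shaped with respect to a disc of fixed radius, with consecutive overlaps of area at least $c$. Bogovskiĭ's theorem [12, Theorem III.3.1] solves the divergence equation in $H^1_0$ for $f$ of zero mean, with a constant depending only on these quantities and on the diameter. The mean is removed by a fixed field that is supported in $y>1-\varepsilon$ and has nonzero flux through $\Gamma_1$. The second statement follows from saddle point theory. ∎

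In particular, the pressure of a $C$-flow with $\|\nabla\mathbf u\|\le C$ satisfies $\|p\|\le C$. For $\mathbf f\in L^{3/2}$, let $S_q(\mathbf f)$ be the solution of (1.1) with $\rho=0$ and body force $\mathbf f$. The next two lemmas are proved in Appendix A.

**Lemma 1.4.** *There is $r\in(2,3]$ such that $\|S_q(\mathbf f)\|_{W^{1,r}\times L^r}\le C(1+\|\mathbf f\|_{L^{3/2}})$ for all $q\in Q^{ad}$.*

From now on, $\theta=\frac12-\frac1r\in(0,\frac16]$.

**Lemma 1.5.** *Let $q,\tilde q\in Q^{ad}$, and let $(\mathbf u,p)$ be an $\eta$-flow in $\Omega_q$ with $\eta\le1$ and $\|\nabla\mathbf u\|\le R+1$. Put $\tilde\eta=\eta+\|q-\tilde q\|_\infty^\theta$. Then $\Omega_{\tilde q}$ carries a $C\tilde\eta$-flow $(\tilde{\mathbf u},\tilde p)$ with $\|Z(\mathbf u,p)-Z(\tilde{\mathbf u},\tilde p)\|\le C\tilde\eta$. If $\rho=0$, one can take the exact flow.*

### 1.2. A first order formulation

The dual norm of $\mathcal N_q$ is nonlocal, so we replace it by a sum of local terms. For $\boldsymbol\psi=(\psi_1,\psi_2)$, let $\nabla^\perp\boldsymbol\psi$ be the matrix with rows $(\partial_y\psi_i,-\partial_x\psi_i)$. For $U=(\mathbf v,\boldsymbol\psi)$, define
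$$\mathsf S(U)=\nabla\mathbf v-\rho\,\mathbf v\otimes\mathbf v-\nabla^\perp\boldsymbol\psi,\qquad\pi(U)=\tfrac12\operatorname{tr}\mathsf S(U),$$
$$\mathcal R(q,U)^2=\|\mathsf S(U)-\pi(U)\mathbb I\|^2_{\Omega_q}+\|\operatorname{div}\mathbf v\|^2_{\Omega_q}+\|\partial_y\boldsymbol\psi+\rho v_1\mathbf v\|^2_{\Gamma_1}+\|\partial_x\psi_1\|^2_{\Gamma_2}.$$
For $\mathbf v\in V_q^{\mathbf g}$, Lipschitz $\boldsymbol\psi$ and $\mathbf w\in V_q$, integration by parts gives
$$\begin{aligned}\mathcal N_q(\mathbf v,\pi(U))(\mathbf w)={}&(\mathsf S(U)-\pi(U)\mathbb I,\nabla\mathbf w)-\rho(\operatorname{div}\mathbf v,\mathbf v\cdot\mathbf w)\\&+\int_{\Gamma_1}(\partial_y\boldsymbol\psi+\rho v_1\mathbf v)\cdot\mathbf w-\int_{\Gamma_2}\partial_x\psi_1\,w_1.\end{aligned}\tag{1.5}$$
If $\mathbf w$ is smooth and vanishes near the corners, (1.5) extends by density to $\boldsymbol\psi\in H^1$, with distributional derivatives on the boundary.

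**Lemma 1.6.** *Let $q\in Q^{ad}$, and let $U=(\mathbf v,\boldsymbol\psi)$ be Lipschitz with $\mathbf v\in V_q^{\mathbf g}$, $\|\nabla\mathbf v\|\le R+1$ and $\mathcal R(q,U)\le\eta\le1$. Then there is a $C\eta$-flow $(\mathbf u,\pi(U))$ with $\|\nabla(\mathbf u-\mathbf v)\|\le C\eta$.*

*Proof.* The right-hand side of (1.5) is at most $C\eta\|\nabla\mathbf w\|$. By Lemma 1.3, a correction of size $C\eta$ in $V_q$ makes $\mathbf v$ divergence free. By (1.4), this changes $\mathcal N_q$ by at most $C\eta$. ∎

Conversely, exact flows have zero residual and are uniformly regular.

**Proposition 1.7.** *For each $(q,\mathbf u,p)\in\mathcal A_R$ there is $\boldsymbol\phi$ such that $U=(\mathbf u,\boldsymbol\phi)$ has the following properties:*

*(a) $\mathsf S(U)=p\,\mathbb I$ in $\Omega_q$, $\ \partial_y\boldsymbol\phi=-\rho u_1\mathbf u$ on $\Gamma_1$, and $\partial_x\phi_1=0$ on $\Gamma_2$;*

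*(b) $\|U\|_{W^{1,r}(\Omega_q)}\le C$;*

*(c) $|\partial^\gamma U(z)|\le i!\,\big(A/\operatorname{dist}(z,\partial\Omega_q)\big)^i$ for $z\in\Omega_q$ and $|\gamma|=i\ge1$, where $A$ depends only on the fixed data.*

*Proof.* Flows are smooth in the interior [12, Section IX.5]. The rows of $\nabla\mathbf u-p\mathbb I-\rho\mathbf u\otimes\mathbf u$ are divergence free and $\Omega_q$ is simply connected. So this matrix equals $\nabla^\perp\boldsymbol\phi$ for some $\boldsymbol\phi$. We normalize $\boldsymbol\phi$ to have zero mean, and (b) follows from Lemma 1.4 with $\mathbf f=-\rho(\mathbf u\cdot\nabla)\mathbf u$. The boundary conditions in (a) follow from (1.5). Part (c) is proved in Appendix A. ∎

## 2. A priori error estimates

The discretization depends on a polynomial degree $k\ge\deg\mathbf g$, which is assumed to be large. We put
$$n_0=\lceil6/\theta\rceil,\qquad n=n_0k,\qquad h=2^{-n},\qquad\sigma=h/N_0,$$
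where the integer $N_0$ is fixed in Lemma 2.2. With this choice,
$$2^{5k}h^\theta\le2^{-k}.\tag{2.1}$$

### 2.1. Control discretization

Let $Q^{ad}_\sigma$ be the finite set of $q\in Q^{ad}$ that are piecewise linear on the grid $x_i=i\sigma$ and have nodal values in $L\sigma^3\mathbb Z$.

**Lemma 2.1.** *For $q\in Q^{ad}$, let $q_\sigma$ be the piecewise linear function obtained by rounding each $q(x_i)$ down to $L\sigma^3\mathbb Z$. Then $q_\sigma\in Q^{ad}_\sigma$, $\|q-q_\sigma\|_\infty\le2L\sigma$ and $J_W(q_\sigma)\le J_W(q)+C\sigma$.*

*Proof.* Rounding down preserves the end values and the upper bound. It also preserves $|q(x_{i+1})-q(x_i)|\le L\sigma$, because $L\sigma$ is a multiple of $L\sigma^3$. The uniform estimate is immediate. On each grid interval, $q_\sigma'$ differs from the mean of $q'$ by at most $L\sigma^2$. Freezing the first two arguments of $G$ on the interval and applying Jensen's inequality gives the last claim. ∎

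### 2.2. State discretization

A *cell of level $\ell$* is a closed rectangle of the uniform grid with width $2^{-\ell}/N_0$ and height $2^{-\ell}$. Let $\Lambda\ge2$ be an integer, to be fixed in Theorem 2.3. Starting from the $N_0$ cells of level $0$, we split a cell of level $\ell<n$ into four whenever its distance to $\partial\Omega_0$ is less than $\Lambda2^{-\ell}$. The final partition of $\Omega_0$ has three properties.

- **(M1)** A cell of level $\ell<n$ has distance at least $\Lambda2^{-\ell}$ from $\partial\Omega_0$.
- **(M2)** Every point of a cell of level $\ell$ is within $(2\Lambda+3)2^{-\ell}$ of $\partial\Omega_0$, because its parent was split. So there are at most $C/h$ cells, and those of level $n$ have total area at most $Ch$.
- **(M3)** The levels of touching cells differ by at most one. Otherwise a cell of level $\ell<n$ would touch a split cell of level $\ell+1$. Its distance to $\partial\Omega_0$ would then be less than $(\Lambda+2)2^{-\ell-1}$, contrary to (M1).

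Joining the centre of each cell to all cell corners on its boundary gives a conforming triangulation of $\Omega_0$. Let $T^h_q$ be the piecewise affine interpolant of $T_q$ on it.

**Lemma 2.2.** *There is $N_0=N_0(L,\varepsilon)$ such that, for every $q\in Q^{ad}_\sigma$, the map $T_q^h$ takes this triangulation to a triangulation $\mathcal T(q)$ of $\Omega_q$. Its triangles are shape regular, and those of level $\ell$ have diameter comparable to $2^{-\ell}$, with constants depending only on $L$ and $\varepsilon$.*

*Proof.* On a cell with central abscissa $x_c$, the second component of $T_q$ is
$$\big[y+(1-y)q(x_c)\big]+(1-y)(q(x)-q(x_c)).$$
The first part is affine, with $y$-derivative in $[\varepsilon,1+L]$. The second is bounded by $L$ times the width of the cell. By (M3), only finitely many triangles occur once the cell is rescaled to the unit square. So the interpolant of the second part satisfies $|\partial_x|\le c_0L$ and $|\partial_y|\le c_0L/N_0$, with an absolute constant $c_0$.

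Take $N_0\ge2c_0L/\varepsilon$. Then $T^h_q$ preserves abscissae, is strictly increasing in $y$, and has a uniformly bounded and uniformly invertible gradient. It equals $T_q$ on $\partial\Omega_0$, since all boundary cells have level $n$. The claims follow. ∎

On a triangle $K\in\mathcal T(q)$ of diameter $h_K$ we use the equispaced Lagrange nodes of degree $k$, and we denote the interpolation operator by $\Pi_k$. In barycentric coordinates the basis functions are $\prod_{i=1}^3\binom{k\lambda_i}{a_i}$, with $a_1+a_2+a_3=k$. For $t\in[0,k]$ and $a\le k$, both $\binom ta$ and its $t$-derivative are bounded by $e^k$. Since $e^3<2^5$, every polynomial $P$ of degree $k$ satisfies
$$\|P\|_{L^\infty(K)}+h_K\|\nabla P\|_{L^\infty(K)}\le C\,2^{5k}\max_{\text{nodes of }K}|P|.\tag{2.2}$$

A *discrete pair* $(q,U_h)$ consists of $q\in Q^{ad}_\sigma$ and a continuous field $U_h=(\mathbf v_h,\boldsymbol\psi_h)$ that is piecewise polynomial of degree $k$ on $\mathcal T(q)$. The nodal values prescribed by the condition $\mathbf v_h\in V_q^{\mathbf g}$ are imposed exactly. All other nodal values must lie in $h^2\mathbb Z\cap[-1/h,1/h]$.

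**Theorem 2.3 (A priori estimate).** *There is $\Lambda$ such that, for all sufficiently large $k$ and every $(q,\mathbf u,p)\in\mathcal A_R$, some discrete pair $(q_\sigma,U_h)$, with $q_\sigma$ as in Lemma 2.1, satisfies*
$$\mathcal R(q_\sigma,U_h)\le C2^{-k},\qquad\|\nabla\mathbf v_h\|\le R+C2^{-k},\qquad J(q_\sigma,\mathbf v_h,\pi(U_h))\le J(q,\mathbf u,p)+C2^{-k}.$$

*Proof.* Take $U=(\mathbf u,\boldsymbol\phi)$ from Proposition 1.7. Extend it to the strip $q(x)-\varepsilon<y<q(x)$ by $\mathbf u=0$ and $\boldsymbol\phi(x,y)=\boldsymbol\phi(x,2q(x)-y)$. The extension is bounded in $W^{1,r}$, and hence in $C^{0,2\theta}$. For large $k$ it is defined on $\Omega_{q_\sigma}$.

Let $\tilde U$ be $\Pi_kU$ on $\mathcal T(q_\sigma)$, with the velocity at the nodes of the discrete wall replaced by zero. The conditions on $\Gamma_2$ and $\Gamma_3$ required by $V^{\mathbf g}_{q_\sigma}$ hold already. Let $U_h$ be obtained by rounding the free nodal values. By (2.2),
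$$\|U_h-\tilde U\|_{W^{1,\infty}}\le C2^{5k}h.\tag{2.3}$$

*Triangles of level $\ell<n$.* A vertex $T_{q_\sigma}(\hat z)$ of such a triangle $K$ is within $2L2^{-\ell}$ of $T_q(\hat z)$. By (M1), the latter point has distance at least $c\Lambda2^{-\ell}$ from $\partial\Omega_q$. For large $\Lambda$, Lemma 2.2 therefore gives $K\subset\Omega_q$ and
$$h_K\le C_1\Lambda^{-1}\operatorname{dist}(K,\partial\Omega_q),\qquad C_1=C_1(L,\varepsilon).$$
Fix $\Lambda$ so large that also $t:=2AC_1/\Lambda\le2^{-n_0-6}$. By Proposition 1.7(c), the Taylor polynomial $P$ of degree $k$ of $U$ at a vertex satisfies $|U-P|+h_K|\nabla(U-P)|\le Ck\,t^k$ on $K$. Applying (2.2) to $\Pi_k(U-P)$ gives $\|U-\tilde U\|_{H^1(K)}\le C2^{5k}t^k$. There are at most $C2^n$ triangles, so the total $H^1$ error on these levels is at most $C2^{n/2+5k}t^k\le C2^{-k}$.

*Triangles of level $n$.* Morrey's inequality gives $\operatorname{osc}_KU\le Ch^{1-2/r}\|\nabla U\|_{L^r(K)}$. If $K$ touches the discrete wall, it has a vertex $(x_i,q_\sigma(x_i))$. There $\mathbf u=0$, because $q_\sigma(x_i)\le q(x_i)$. So the replacement of the wall values changes them by at most $\operatorname{osc}_KU$. Applying (2.2) to $\tilde U$ minus a value of $U$ on $K$, we get
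$$\|U-\tilde U\|_{W^{1,r}(K)}\le C2^{5k}\|\nabla U\|_{L^r(K)}.$$
We sum the $r$-th powers and use Hölder's inequality with (M2). The $H^1$ error on this level is then at most $C2^{5k}h^\theta$. Together with (2.1) and (2.3), this proves
$$\|U-U_h\|_{H^1(\Omega_{q_\sigma})}\le C2^{-k}.\tag{2.4}$$

*Volume terms.* By (2.4), $\|\mathsf S(U)-\mathsf S(U_h)\|_{\Omega_{q_\sigma}}\le C2^{-k}$. In $\Omega_q$ we have $\mathsf S(U)=p\mathbb I$ and $\operatorname{div}\mathbf u=0$. The symmetric difference of $\Omega_q$ and $\Omega_{q_\sigma}$ has area at most $Ch$, so the $L^2$ norms of $U$, $\nabla U$ and $\mathsf S(U)$ on it are at most $Ch^\theta$. Hence the two volume norms in $\mathcal R(q_\sigma,U_h)$ are at most $C2^{-k}$, and
$$\|Z(\mathbf v_h,\pi(U_h))-Z(\mathbf u,p)\|\le C2^{-k}.$$
With (1.3) and Lemma 2.1, this gives the second and third inequalities of the theorem.

*Boundary terms.* On $\Gamma_2$ the function $\phi_1$ is constant, so only the rounding error (2.3) contributes. On $\Gamma_1$, the derivative $\partial_y\boldsymbol\phi=-\rho u_1\mathbf u$ is bounded in $C^{0,2\theta}$. So on each edge $\boldsymbol\phi$ differs from a first order Taylor polynomial by at most $Ch^{1+2\theta}$. Then (2.2) and (2.3) give $|\partial_y(\boldsymbol\phi-\boldsymbol\psi_h)|\le C2^{5k}h^{2\theta}$. Finally, $\|v_{h,1}\mathbf v_h-u_1\mathbf u\|_{\Gamma_1}\le C2^{-k}$ by (2.4) and the trace embedding into $L^4(\Gamma_1)$. ∎

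## 3. Global solution of the discrete problem

The unknowns of a discrete pair are the wall values $q(x_i)\in L\sigma^3\mathbb Z\cap[-L,1-\varepsilon]$ and the free nodal values of $U_h$. They are indexed on the reference mesh, and each ranges over at most $2^{Ck}$ numbers.

A cell $D$ *uses* the $O(k^2)$ nodal values on $D$, and the wall values at those of its left, middle and right abscissae that are grid points. These unknowns determine the image of $D$ and the field on it. Indeed, the only abscissa that may fail to be a grid point is the middle one, on level $n$, and there the wall value is the mean of the other two.

To each cell we attach a cost $\Phi_D$ and a counter $c_D\in\mathbb Z^3$, both depending only on the unknowns that it uses. If its wall values violate the Lipschitz bound among themselves, we put $\Phi_D=+\infty$. Otherwise:

- $\Phi_D$ approximates, within $h^2$, the contribution of $D$ to $\int F+\int G$. The term with $G$ is charged to the cells along the wall.
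- The first two entries of $c_D$ are the contributions of $D$ to $\mathcal R^2$ and to $\|\nabla\mathbf v_h\|^2$, measured in units of $h^2$ and rounded up.
- The third entry is the integral of $q$ over the wall edge of $D$, in units of $L\sigma^4/2$. It is zero if $D$ has no wall edge.

Thus $\sum_D\Phi_D$ is finite exactly when $q\in Q^{ad}_\sigma$. The counters are computed from integrals of polynomials with rational data, and they are bounded by $2^{Ck}$. The integrand in $\Phi_D$ is $2^{Ck}$-Lipschitz on each triangle, by (2.2) and Markov's inequality. So a Riemann sum computes $\Phi_D$ in $2^{Ck}$ operations.

Put $\eta=2^{-k/2}$ and $(c^1,c^2,c^3)=\sum_Dc_D$. The discrete problem is
$$\min\ \sum_D\Phi_D+H\big(\tfrac12L\sigma^4c^3\big)\qquad\text{subject to}\qquad h^2c^1\le\eta^2,\quad h^2c^2\le(R+\eta)^2,\tag{3.1}$$
where $H$ is evaluated within $h$. By (M2), the errors from rounding and quadrature in (3.1) add up to at most $Ch$.

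Given an ordering $D_1,\dots,D_N$ of the cells, the *front* $\mathcal F_j$ is the set of unknowns that are used both by some $D_i$ with $i\le j$ and by some $D_i$ with $i>j$.

**Lemma 3.1.** *The cells can be ordered so that $|\mathcal F_j|\le Ck^2$ for all $j$.*

*Proof.* Call a cell *horizontal* if the bottom or the top of $\Omega_0$ is a nearest side to its centre, and *vertical* otherwise. List first the horizontal cells by increasing central abscissa, and then the vertical cells by increasing central ordinate.

Fix $j$. Draw through the centre of $D_j$ the line $x=\text{const}$ if $D_j$ is horizontal, and the line $y=\text{const}$ if it is vertical. Let $\mathcal E$ consist of the cells of the same type as $D_j$ that meet this line, and of all cells that touch a cell of the other type. By (M2) and (M3), a cell of level $\ell$ in $\mathcal E$ lies within $C2^{-\ell}$ of a corner of $\Omega_0$, or of a point where the line meets $\partial\Omega_0$. So each level contributes at most $C$ cells, and $|\mathcal E|\le Cn$.

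A nodal unknown in $\mathcal F_j$ is shared by touching cells $D_i$ and $D_{i'}$ with $i\le j<i'$. If their types differ, both belong to $\mathcal E$. If not, they have the type of $D_j$, and the line passes between their centres or through one of them. Their union is connected, so one of them belongs to $\mathcal E$. In both cases the node lies on the boundary of a cell of $\mathcal E$. This leaves at most $Cnk$ nodal unknowns.

By (M2), the vertical cells of any one level use at most $C$ wall values, which gives $Cn$ in total. Any other wall value in $\mathcal F_j$ is shared by horizontal cells $D_i$ and $D_{i'}$ with $i\le j<i'$. Their projections on the $x$-axis intersect, so one of them meets the line and belongs to $\mathcal E$. This gives at most $3|\mathcal E|$ further unknowns. Since $n=n_0k$, the lemma follows. ∎

With this ordering, (3.1) is solved as follows.

> **Frontal iteration.** Start with a list containing only the empty assignment. For $j=1,\dots,N$:
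>
> 1. Extend each listed assignment in all possible ways to the unknowns first used by $D_j$.
> 2. Compute its accumulated cost $\sum_{i\le j}\Phi_{D_i}$ and counter $\sum_{i\le j}c_{D_i}$. Discard it if the cost is infinite.
> 3. Among the assignments with the same counter and the same values on $\mathcal F_j$, keep one of least cost.
>
> At the end, discard the assignments that violate the constraints in (3.1), add the term $H$, and return a cheapest one. If none is left, report that $\mathcal A_R$ is empty.

We can now prove the main result.

**Theorem 3.2.** *For every cost satisfying Assumption 1.1 and every tolerance $\delta$, the algorithm, with a suitable $k\le C\log(1/\delta)$, stops after at most $\exp(C\log^3(1/\delta))$ operations. Either it correctly reports that $\mathcal A_R$ is empty, or it returns a polygonal wall $q_\delta\in Q^{ad}$ and a number $\mu_\delta$ such that:*

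*(a) $\mu_\delta\le J(q,\mathbf u,p)+\delta$ for every $(q,\mathbf u,p)\in\mathcal A_R$;*

*(b) $\Omega_{q_\delta}$ carries a $\delta$-flow $(\mathbf u_\delta,p_\delta)$ with $\|\nabla\mathbf u_\delta\|\le R+\delta$ and $|J(q_\delta,\mathbf u_\delta,p_\delta)-\mu_\delta|\le\delta$.*

*Proof.* Two partial assignments that agree on $\mathcal F_j$ have the same completions, and each completion adds the same cost and the same counter to both. So step 3 loses no optimal value, and the algorithm solves (3.1) exactly. Let $\mu_\delta$ be the minimum and $(q_\delta,U_h)$ the returned pair.

By Lemma 3.1, a list has at most $(2^{Ck})^{Ck^2}$ entries. Each entry has at most $(2^{Ck})^{Ck^2}$ extensions, and there are at most $2^{Ck}$ steps. The total work is at most $2^{Ck^3}$.

Let $(q,\mathbf u,p)\in\mathcal A_R$. Since $4^{-k}+h=o(\eta^2)$, the pair given by Theorem 2.3 is feasible for (3.1) when $k$ is large. So the algorithm does not report emptiness, and $\mu_\delta\le J(q,\mathbf u,p)+C2^{-k}$.

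Conversely, the returned pair satisfies $\mathcal R\le\eta$ and $\|\nabla\mathbf v_h\|\le R+\eta$, because the counters were rounded up. Lemma 1.6 gives a $C\eta$-flow with $\|\nabla\mathbf u_\delta\|\le R+C\eta$. Its pressure $\pi(U_h)$ is bounded by Lemma 1.3. By (1.3), its cost differs from $\mu_\delta$ by at most $C\eta$. It remains to take $k=\lceil2\log_2(C/\delta)\rceil$ with $C$ large. ∎

**Corollary 3.3 (Arbitrary Reynolds number).** *If $\mathcal A_R\ne\emptyset$, then $J$ attains its minimum on $\mathcal A_R$, and $\mu_\delta$ tends to this minimum as $\delta\to0$. Every uniform limit point of $q_\delta$ is the wall of a global minimizer.*

*Proof.* By compactness of $Q^{ad}$, it suffices to consider a sequence along which $q_\delta\to q$ uniformly. Lemma 1.5 replaces $(\mathbf u_\delta,p_\delta)$, with error $o(1)$, by $o(1)$-flows in $\Omega_q$. Their convective terms are bounded in $L^{3/2}$, so a subsequence converges in $V_q'$. By Lemma 1.3, the corresponding states converge strongly to a flow $(\mathbf u,p)$ with $\|\nabla\mathbf u\|\le R$. By (1.3) and the convexity of $G$ in the slope,
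$$J(q,\mathbf u,p)\le\liminf\mu_\delta\le\limsup\mu_\delta\le\inf_{\mathcal A_R}J.\qquad∎$$

**Corollary 3.4 (Stokes flow and slow flow).** *There are $R$ and $\rho_0>0$, depending only on $L,\varepsilon,\mathbf g$, with the following property. For $0\le\rho\le\rho_0$, each $q\in Q^{ad}$ has exactly one flow $(\mathbf u_q,p_q)$ with $\|\nabla\mathbf u_q\|\le R$. Put $j(q)=J(q,\mathbf u_q,p_q)$. In $\exp(C\log^3(1/\delta))$ operations one can compute $q_\delta\in Q^{ad}$ and $\mu_\delta$ with*
$$j(q_\delta)\le\min_{Q^{ad}}j+\delta,\qquad\Big|\mu_\delta-\min_{Q^{ad}}j\Big|\le\delta.$$

*Proof.* Choose $R$ so that all Stokes flows satisfy $\|\nabla\mathbf u\|\le R-1$. For small $\rho$, the velocity component of $\mathbf u\mapsto S_q(-\rho(\mathbf u\cdot\nabla)\mathbf u)$ maps $\{\|\nabla\mathbf u\|\le R+1\}\subset V_q^{\mathbf g}$ into $\{\|\nabla\mathbf u\|\le R\}$, with Lipschitz constant at most $1/2$. This follows from Lemma 1.3 and (1.4), and it gives existence and uniqueness. A $\delta$-flow in the larger set is within $C\delta$ of its image, and hence within $C\delta$ of $(\mathbf u_q,p_q)$ in $H^1\times L^2$. Now apply (1.3) and Theorem 3.2 with tolerance $\delta/C$. ∎

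The curvature penalty used in [11, 18] can be added at the same expense.

**Corollary 3.5.** *Let $\rho=0$ and fix a rational $\alpha>0$. Then Corollary 3.4 holds for $j(q)+\alpha\|q''\|^2$ on $Q^{ad}\cap H^2(I)$, with a quadratic spline $q_\delta$ and with $C$ depending also on $\alpha$.*

*Proof.* Add $\alpha\mathcal D(q)^2$ to (3.1), where
$$\mathcal D(q)^2=\sigma^{-3}\sum_i\big(q(x_{i+1})-2q(x_i)+q(x_{i-1})\big)^2.$$
Charging the $i$-th term to the wall cell over $[x_{i-1},x_i]$ enlarges each front by at most $C$ unknowns.

By comparison with $q=0$, only competitors with $\|q''\|\le C$ matter. A second difference equals $\sigma$ times the integral of $q''$ against a hat function, so $\mathcal D(q)\le\|q''\|$. Hence $\mathcal D(q_\sigma)\le\|q''\|+2L\sigma$, and the proof of Theorem 3.2(a) applies.

Conversely, replace the returned polygon $q$ on $[\sigma/2,1-\sigma/2]$ by its moving average over windows of length $\sigma$. The result $\tilde q$ lies in $Q^{ad}\cap H^2(I)$, with $\|\tilde q''\|=\mathcal D(q)$ and $\|\tilde q-q\|_\infty\le L\sigma$. Jensen's inequality, Lemma 1.5 and (1.3) give $j(\tilde q)\le j(q)+C\sigma^\theta$. ∎

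## 4. A lower bound

In this section $\rho=0$, $L=1$, $\varepsilon=1/2$ and $\mathbf g=(y-y^2/2,0)$. The radius $R$ is that of Corollary 3.4, and $M$ is a sufficiently large absolute constant. The flat wall carries the Poiseuille flow $\mathbf u_0=(y-y^2/2,0)$, $p_0=1-x$, which we regard as defined on the whole plane.

We use the Exponential Time Hypothesis through the following consequence [14]: no deterministic algorithm decides 3-SAT in time $2^{o(n_v+n_c)}$, where $n_v$ and $n_c$ are the numbers of variables and clauses.

**Theorem 4.1.** *Assume the Exponential Time Hypothesis. Then no deterministic algorithm computes, for all costs satisfying Assumption 1.1 and all $\delta$, a number within $\delta$ of $\min_{Q^{ad}}j$ in*
$$\exp\bigg(o\bigg(\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^2\bigg)\bigg)$$
*operations. The same is true for computing a polygonal $q\in Q^{ad}$ with $j(q)\le\min j+\delta$. Both statements hold already for costs of the form*
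$$j(q)=\int_{\Omega_q}W(\mathbf x)|\mathbf u_q-\mathbf u_0|^2+\int_IG(x,q)\,dx,\qquad W\ge0.$$

The price $G$ will confine the wall to finitely many small profiles. The flow at a distance will then test many moments of the wall at once. We first collect the estimates that express this.

Let $\zeta=x-\frac12+iy$ and $\chi=\min\{1,(32|\zeta|^2-1)_+\}$. Thus $\chi=0$ for $|\zeta|\le\frac18$ and $\chi=1$ for $|\zeta|\ge\frac14$. For Lipschitz $q$ supported in $I_*=[\frac{15}{32},\frac{17}{32}]$, let $\mathbf w[q]$ be the Stokes velocity in $\Omega_0$ with value $(-q,0)$ on the bottom and homogeneous conditions of the type (1.1) on the other sides. For $\omega\in(0,1]$, put
$$e(q)=\|(\chi+\omega y^2)(\mathbf u_q-\mathbf u_0)\|_{\Omega_q},\qquad E(q)=\|(\chi+\omega y^2)\mathbf w[q]\|_{\Omega_0}.$$
The first quantity is defined for all $q\in Q^{ad}$. For a function or a signed measure $\nu$ supported in $I_*$, put
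$$m_j(\nu)=\int(x-\tfrac12)^j\,d\nu,\qquad\Sigma(\nu)=\sum_{j\ge0}16^j|m_j(\nu)|,\qquad\|\nu\|_*=\sup_{|\varphi|,|\varphi'|\le1\text{ on }I_*}\int\varphi\,d\nu.$$
Then $|m_j(\nu)|\le\|\nu\|_*$ and $\Sigma(\nu)\le C\|\nu\|_*$. The next lemma is proved in Appendix B.

**Lemma 4.2.** *Let $q$ be Lipschitz and supported in $I_*$. With constants independent of $q$, $\omega$ and $j$:*

*(a) $|e(q)-E(q)|\le C\|q'\|_\infty^2$ if $q\in Q^{ad}$;*

*(b) $E(q)\le C(\Sigma(q)+\omega\|q\|_*)$;*

*(c) $|m_j(q)|\le CE(q)$, and $\omega\big|\int q\varphi\big|\le C\|\varphi\|_{C^5}E(q)$ for smooth $\varphi$.*

*Proof of Theorem 4.1.* **Step 1: a vector sum problem.** We group variables as in the reductions to $k$-SUM [21]. Write each clause of a 3-SAT formula as $l_1+l_2+l_3-1-\xi-\xi'=0$, where the $l_i\in\{0,1\}$ are its literals and $\xi,\xi'$ are new binary variables. Let $k=\lceil\sqrt{n_v+2n_c}\,\rceil$, which we may assume to be large. After padding, split both the variables and the equations into $k$ blocks of size $k$.

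Add the equations of each block with the weights $1,4,\dots,4^{k-1}$. Every left-hand side is an integer in $[-3,3]$, so the sum vanishes only if all its terms do. Number the assignments of a block of variables by $s\in\{1,\dots,2^k\}$, and put the constant terms into the first block. The formula is then satisfiable if and only if
$$\sum_{i=1}^ka_{i,j}(s^i)=0,\qquad j=0,\dots,k-1,\tag{4.1}$$
has a solution $(s^1,\dots,s^k)$. Here the $a_{i,j}(s)$ are explicit integers bounded by $4^{k+1}$.

**Step 2: point masses.** Put $\lambda=k^{-k}$, $\ell=k^{-20}$ and $N=k(2k+1)$, and let $t_l=\frac12+l\ell$ for $0\le l\le N$. Divide the intervals $[t_l,t_{l+1}]$ into $k$ consecutive groups of $2k+1$. Each group has $2k$ inner nodes. Let $\iota_l=1$ if $t_l$ is an inner node, and $\iota_l=0$ otherwise.

On the inner nodes of group $i$, define $c_l(s)$ by the Vandermonde system
$$\sum_lc_l(s)\,l^{\,j}=\begin{cases}a_{i,j}(s),&0\le j<k,\\0,&k\le j<2k.\end{cases}\tag{4.2}$$
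Put $c_l=0$ at the other nodes. The absolute values of the coefficients of each Lagrange polynomial for these integer nodes sum to at most $(N+1)^{2k}\le k^{6k}$. Hence $|c_l(s)|\le\lambda^{-7}$.

**Step 3: the profiles.** Let $d=\lambda^{40}$, and let $b$ be the symmetric hat function with support $[0,d]$ and integral one. On $[t_l,t_{l+1}]$ define, for $1\le s\le2^k$,
$$\begin{aligned}f_{l,s}(x)={}&(-1)^l\lambda^{-11}s\,\big[\iota_l\,b(x-t_l)+\iota_{l+1}\,b(t_{l+1}-x)+d\min\{x-t_l,\,t_{l+1}-x\}\big]\\&+c_l(s)\,b(x-t_l).\end{aligned}$$
These functions vanish at both ends and have slope at most $\lambda^{-92}$. Since $\lambda^{-11}\ge2\lambda^{-7}$, they do not cross:
$$|f_{l,s}(x)-f_{l,s'}(x)|\ge d\min\{x-t_l,\,t_{l+1}-x\}\qquad(s\ne s').\tag{4.3}$$
For a sequence of labels $\mathbf s=(s_0,\dots,s_{N-1})$, let $f_{\mathbf s}$ equal $f_{l,s_l}$ on $[t_l,t_{l+1}]$ and zero elsewhere. Moving each spike to its node shows that
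$$\|f_{\mathbf s}-\nu_{\mathbf s}\|_*\le CN2^k\lambda^{-11}d\le\lambda^{28},\tag{4.4}$$
where $\nu_{\mathbf s}$ is the measure with mass $(-1)^l\lambda^{-11}(s_l-s_{l-1})+c_l(s_l)$ at each inner node $t_l$.

Call $\mathbf s$ *good* if it is constant on each group and these $k$ constants solve (4.1). Take $\omega=\lambda^{30}$. There are three cases.

- Suppose $\mathbf s$ is good. Then $\nu_{\mathbf s}$ has total variation at most $\lambda^{-8}$, and its first $2k$ moments vanish by (4.2). So $\Sigma(\nu_{\mathbf s})\le\lambda^{-8}\sum_{j\ge2k}(16N\ell)^j\le2\lambda^{26}$. Lemma 4.2(b) and (4.4) give $E(f_{\mathbf s})\le C\lambda^{22}$.
- Suppose $\mathbf s$ is constant on each group but not good. Then, for some $j<k$, the moment $m_j(\nu_{\mathbf s})$ is a nonzero integer multiple of $\ell^j\ge\lambda^{20}$. Lemma 4.2(c) and (4.4) give $E(f_{\mathbf s})\ge c\lambda^{20}$.
- Suppose $s_l\ne s_{l-1}$ at an inner node. Take $\varphi$ equal to one at $t_l$ and zero at the other nodes, with $\|\varphi\|_{C^5}\le C\ell^{-5}$. Then $|\int f_{\mathbf s}\varphi|\ge\frac12\lambda^{-11}$. Lemma 4.2(c) gives $E(f_{\mathbf s})\ge c\ell^5\lambda^{19}\ge c\lambda^{20}$.

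Let $\tau=\lambda^{210}$ and $q_{\mathbf s}=\tau f_{\mathbf s}\in Q^{ad}$. By Lemma 4.2(a), $|e(q_{\mathbf s})-\tau E(f_{\mathbf s})|\le C\tau\lambda^{26}$. Therefore
$$e(q_{\mathbf s})^2\le\lambda^{463}\ \text{ if }\mathbf s\text{ is good},\qquad e(q_{\mathbf s})^2\ge\lambda^{461}\ \text{ otherwise}.\tag{4.5}$$

**Step 4: the cost.** Let $G(x,y)=\min_s|y-\tau f_{l,s}(x)|$ for $x\in[t_l,t_{l+1}]$, and $G(x,y)=|y|$ for all other $x$. With $\beta=\lambda^{2a}$ and a fixed integer $a$ chosen below, put
$$j(q)=\beta\,e(q)^2+\int_IG(x,q)\,dx,\qquad\delta=\beta\lambda^{462}.$$
This cost satisfies Assumption 1.1 with an absolute $M$. If a good sequence exists, (4.5) gives $\min j\le\delta$.

Conversely, suppose that $q\in Q^{ad}$ and $j(q)\le4\delta$. The function $G(x,q(x))$ is nonnegative and $2$-Lipschitz, vanishes at the ends of $I$, and has integral at most $\beta$. So it is at most $2\lambda^a$ everywhere. By (4.3) and continuity, the nearest profile has one and the same label $s_l$ at all points of $[t_l,t_{l+1}]$ whose distance from the ends is at least $6\lambda^a/(\tau d)$. Near the ends we use $|q(t_l)|\le2\lambda^a$ and the Lipschitz bounds. We obtain
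$$\|q-q_{\mathbf s}\|_\infty\le14\lambda^{a-250}.$$
Choose $a$ with $\theta(a-250)\ge463$. Lemma 1.5 and (1.3), applied to the functional $e^2$, then give
$$e(q_{\mathbf s})^2\le e(q)^2+\lambda^{462}\le5\lambda^{462}.$$
So $\mathbf s$ is good, by (4.5).

Thus $\min j\le\delta$ if the formula is satisfiable, and $\min j>4\delta$ if it is not. A number within $\delta$ of the minimum distinguishes the two cases. So does a $\delta$-optimal wall: read off the nearest labels at the midpoints of the intervals, and test whether they form a good sequence.

Finally, $\log(1/\delta)=(2a+462)\,k\log k$. The subroutines for the cost take $2^{O(k)}$ steps, times a polynomial in the length of their input. An algorithm as in the statement would therefore decide 3-SAT in time $2^{o(k^2)}=2^{o(n_v+n_c)}$. ∎

## Conclusions

We have studied the global optimization of a Lipschitz graph wall in a planar channel, for the costs of Assumption 1.1. For Stokes flow, accuracy $\delta$ is reached with work $\exp(C\log^3(1/\delta))$. Under the Exponential Time Hypothesis, the exponent $3$ cannot be replaced by any number below $2$. For Navier–Stokes flows of bounded energy, the upper bound holds with a residual of size $\delta$ in the state equation.

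The optimal exponent, between $2$ and $3$, remains undetermined. The lower bound uses a nonconvex price on the wall, so it does not exclude a faster method for a particular functional such as the dissipation. Three-dimensional flows are not covered, since Lemma 3.1 depends on the boundary being one-dimensional.

## Appendix A. Additional regularity

Lemma 1.4 is an estimate of Meyers type [19]. As in [2], we derive it from Šneĭberg's theorem [22], in the following quantitative form [9, Theorem 1.3.25]. Suppose an operator acts between two complex interpolation scales, has norm at most $B$ at both ends, and has an inverse of norm at most $B$ at the midpoint. Then it is invertible near the midpoint, and both the neighbourhood and the bound for the inverse depend only on $B$.

*Proof of Lemma 1.4.* For $s\in[\frac32,3]$, let $X^s$ be the product of the $W^{1,s}$ version of $V_0$ with $L^s(\Omega_0)$. Each velocity component is required to vanish on certain whole sides of the square. Odd reflection in these sides and even reflection in the others identify its space with a subspace of the $4$-periodic $W^{1,s}$ functions. This subspace is complemented by a projection independent of $s$. Hence the complexified spaces $X^s$ and $(X^{s'})'$ form interpolation scales with midpoint $s=2$.

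The Stokes operator pulled back by $T_q$ has uniformly bounded coefficients, so it maps $X^s$ to $(X^{s'})'$ with a uniform bound. By Lemma 1.3 it is uniformly invertible for $s=2$. It is therefore uniformly invertible for some $s=r>2$ independent of $q$. The lifting of $\mathbf g$ is Lipschitz and $W^{1,r'}\subset L^3$, so the right-hand side has norm at most $C(1+\|\mathbf f\|_{L^{3/2}})$ in $(X^{r'})'$. Since $X^r\subset X^2$, the solution in $X^r$ is the weak solution. ∎

*Proof of Lemma 1.5.* Let $\mathbf f=-\rho(\mathbf u\cdot\nabla)\mathbf u$, extended by zero. Put $(\mathbf u^1,p^1)=S_q(\mathbf f)$ and $(\tilde{\mathbf u},\tilde p)=S_{\tilde q}(\mathbf f)$. By Lemma 1.3, $(\mathbf u^1,p^1)$ is within $C\eta$ of $(\mathbf u,p)$. In view of (1.4), it suffices to prove
$$\|Z(\mathbf u^1,p^1)-Z(\tilde{\mathbf u},\tilde p)\|\le Cd^\theta,\qquad d=\|q-\tilde q\|_\infty.$$
Both states are bounded, so we may assume $0<d<\varepsilon/2$. The map
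$$\Theta(x,y)=\Big(x,\ y+(\tilde q(x)-q(x))\Big(1-\frac{y-q(x)}{2d}\Big)_+\Big)$$
is uniformly bi-Lipschitz from $\Omega_q$ onto $\Omega_{\tilde q}$. It is the identity on the three fixed sides and outside the strip $\mathcal B=\{|y-q(x)|<2d\}$.

Let $(\mathbf u^2,p^2)=(\mathbf u^1,p^1)\circ\Theta^{-1}$. The two pairs agree outside $\mathcal B$. By Lemma 1.4 and Hölder's inequality, both have $\|Z\|_{L^2(\mathcal B)}\le Cd^\theta$. In particular, $\|\operatorname{div}\mathbf u^2\|\le Cd^\theta$. For $\mathbf w\in V_{\tilde q}$, test the equation of $\mathbf u^1$ with $\mathbf w\circ\Theta$, which equals $\mathbf w$ outside $\mathcal B$. This gives
$$|(\nabla\mathbf u^2-p^2\mathbb I,\nabla\mathbf w)-(\mathbf f,\mathbf w)|\le Cd^\theta\|\nabla\mathbf w\|+C\|\mathbf w-\mathbf w\circ\Theta\|_{L^3(\mathcal B)}\le C(d^\theta+d^{1/6})\|\nabla\mathbf w\|.$$
By Lemma 1.3, $(\mathbf u^2,p^2)$ is within $Cd^\theta$ of $(\tilde{\mathbf u},\tilde p)$. ∎

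*Proof of Proposition 1.7(c).* We use the classical induction on nested balls [20], keeping track of the constants. Write $\operatorname{dev}$ for the trace-free part of a matrix. The field $U$ solves the $4\times4$ system $\mathcal LU=B(U,U)$, where
$$\mathcal LU=\big(\operatorname{dev}(\nabla\mathbf u-\nabla^\perp\boldsymbol\phi),\ \operatorname{div}\mathbf u\big),\qquad B(U,U)=\big(\rho\operatorname{dev}(\mathbf u\otimes\mathbf u),\ 0\big).$$
The operator $\mathcal L$ is elliptic. Indeed, suppose $|\xi|=1$, $\mathbf a\cdot\xi=0$ and $\mathbf a\otimes\xi-\mathbf b\otimes\xi^\perp=c\,\mathbb I$. Applying the matrix identity to $\xi$ gives $\mathbf a=c\,\xi$, so $c=0$ and $\mathbf a=\mathbf b=0$.

Hence $\mathcal L$ has a fundamental solution that is homogeneous of degree $-1$ and smooth away from the origin [13, Section 7.1]. Let $Y$ be a smooth field and $\partial$ a first order derivative. Represent a cut-off of $\partial Y$ by this fundamental solution, and integrate by parts in the commutator term. We obtain
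$$|\partial Y(z)|\le C\Big(s^{-1}\sup_{B_s(z)}|Y|+s\sup_{B_s(z)}|\partial\mathcal LY|\Big).\tag{A.1}$$

Fix $z_0\in\Omega_q$, let $t(z)=\frac12\operatorname{dist}(z_0,\partial\Omega_q)-|z-z_0|\le1$, and put
$$a_i=\frac1{i!}\max_{|\gamma|=i}\ \sup_{t(z)>0}t(z)^i|\partial^\gamma U(z)|.$$
These numbers are finite by interior smoothness, and $a_0\le C_0$ by part (b). Apply (A.1) to a derivative of $U$ of order $i-1$, with $s=\vartheta t(z)/i$ and $\vartheta\le\frac12$. On $B_s(z)$ we have $t^j\ge\frac12t(z)^j$ for $j\le i$. So the Leibniz rule gives
$$a_i\le C\vartheta^{-1}a_{i-1}+C\vartheta\sum_{j=0}^ia_ja_{i-j}.$$
A small fixed $\vartheta$ lets us absorb the terms $j=0$ and $j=i$. This leaves
$$a_i\le C_2\Big(a_{i-1}+\sum_{j=1}^{i-1}a_ja_{i-j}\Big).$$
By induction, $a_i$ is at most the $i$-th Taylor coefficient of the solution of
$$f(x)=C_2\big(x(C_0+f(x))+f(x)^2\big),\qquad f(0)=0.$$
This solution is analytic near zero, by the implicit function theorem. Thus $a_i\le(A/2)^i$ for $i\ge1$, with $A=A(C_0,C_2)$. Evaluating at $z_0$ gives (c). ∎

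## Appendix B. Results for the linearized flow

*Proof of Lemma 4.2.* (a) Let $t=\|q'\|_\infty$. The pair $(\mathbf u_q-\mathbf u_0,p_q-p_0)$ solves the homogeneous Stokes problem in $\Omega_q$, except that its velocity on the wall is $(-q+q^2/2,0)$. Lift this datum by a field independent of $y$. By Lemma 1.3, the pair has norm at most $Ct$ in $H^1\times L^2$.

Since $|DT_q-\mathbb I|\le Ct$, its pull-back solves the Stokes equations in $\Omega_0$ with residuals at most $Ct^2$. Its wall datum differs from $(-q,0)$ by $(q^2/2,0)$, which has a lifting of norm at most $Ct^2$. Hence
$$\|(\mathbf u_q-\mathbf u_0)\circ T_q-\mathbf w[q]\|_{H^1(\Omega_0)}\le Ct^2.$$
The change of variables alters the weight and the Jacobian by at most $Ct$, and (a) follows.

(b) Fix a smooth cut-off $\kappa$ that equals one for $|\zeta|\le\frac14$ and vanishes for $|\zeta|\ge\frac13$. Write $\operatorname{curl}=(\partial_y,-\partial_x)$. For harmonic $Y$, the velocity $\operatorname{curl}(yY)$ and the pressure $-2\partial_xY$ solve the Stokes equations. Put
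$$\mathbf z=\operatorname{curl}(\kappa yY),\qquad s=-2\kappa\,\partial_xY.\tag{B.1}$$
Then $\Delta\mathbf z-\nabla s$ is supported in the half-annulus $\frac14\le|\zeta|\le\frac13$. It is bounded by $C$ times the $C^3$ norm of $Y$ there.

Take for $Y$ the Poisson extension of $-q$ to the upper half-plane. Then $\mathbf z\in H^1$, $s\in L^2$, and $(\mathbf z,s)$ satisfies all the boundary conditions of $\mathbf w[q]$. For $|\zeta|>\frac1{32}$,
$$Y=\frac1\pi\operatorname{Im}\sum_{j\ge0}m_j(q)\,\zeta^{-j-1}.$$
So the $C^3$ norm of $Y$ on $|\zeta|\ge\frac18$ is at most $C\Sigma(q)$. It follows that $\|\mathbf w[q]-\mathbf z\|_{H^1}\le C\Sigma(q)$, and that $|\mathbf z|\le C\Sigma(q)$ for $|\zeta|\ge\frac18$.

For $|\zeta|<\frac18$ the weight is $\omega y^2$. There $\mathbf z(\cdot,y)$ is the convolution of $q$ with $y^{-1}\mathcal K(\cdot/y)$, for a fixed bounded Lipschitz kernel $\mathcal K$. Hence $y^2|\mathbf z|\le C\|q\|_*$, which proves (b).

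(c) Let $\Psi$ and $s$ be smooth and supported in $|\zeta|\le\frac13$, with $\Psi=\partial_y\Psi=0$ on $y=0$. The field $\mathbf z=\operatorname{curl}\Psi$ is a divergence free test function, and $\operatorname{div}\mathbf w[q]=0$. So $(\nabla\mathbf w[q],\nabla\mathbf z-s\mathbb I)=0$, and integration by parts gives
$$\int_Iq(x)\,\partial_y^2\Psi(x,0)\,dx=\int_{\Omega_0}\mathbf w[q]\cdot(\Delta\mathbf z-\nabla s).\tag{B.2}$$

First use (B.1) with $Y=\operatorname{Im}\zeta^{j+1}/(2j+2)$. The left-hand side of (B.2) is then $m_j(q)$. The field $\Delta\mathbf z-\nabla s$ is bounded uniformly in $j$, and it is supported where $\chi=1$. This proves the first inequality.

Next take
$$\Psi=\kappa\Big(\frac{y^2}2\varphi-\frac{y^4}{12}\varphi''\Big),\qquad s=-\kappa y\varphi'.$$
The left-hand side of (B.2) is now $\int q\varphi$. For $|\zeta|<\frac14$,
$$\Delta\mathbf z-\nabla s=\Big(-\frac{y^3}3\varphi^{(4)},\ \ \frac{y^2}2\varphi'''+\frac{y^4}{12}\varphi^{(5)}\Big),$$
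while $\chi=1$ elsewhere. Hence $\omega|\Delta\mathbf z-\nabla s|\le C\|\varphi\|_{C^5}(\chi+\omega y^2)$ in $\Omega_0$, and the second inequality follows. ∎
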